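# Stability of off-policy temporal-difference learning with random features: a non-Hermitian random matrix approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when off-policy temporal-difference (TD) learning with $d$ Gaussian random features converges. The expected update is governed by a non-Hermitian random matrix, and we show that one deterministic index, computed from the Markov chain and the sampling distribution, decides its stability. Under regularity conditions, no eigenvalue is unstable when the index is below one, and a positive fraction of them are unstable when it exceeds one. We then find how much overparameterization removes divergence. With $m$ sampled states, independent features and discount $\gamma$, the number of features that suffices for all chains of bounded in-degree is $\Theta(m/\sqrt{1-\gamma})$. The upper bound holds for arbitrary chains up to a polylogarithmic factor. For offline trajectory data we compute the exact interval of $d/m$ in which TD diverges.

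**Index Terms.** Temporal-difference learning, off-policy evaluation, random features, overparameterization, non-Hermitian random matrices.

## I. Introduction

TD learning [1] is the standard way to estimate value functions in reinforcement learning. With linear features it converges if states are sampled from the stationary distribution of the evaluated policy. Under other sampling distributions it can diverge [2], [3]. This combination of bootstrapping, function approximation and off-policy data is known as the deadly triad [4]. The classical counterexamples use features chosen by hand, and unbounded divergence is rarer in experiments than they suggest [5].

Random features are the simplest model of a representation that was not chosen adversarially. Independent Gaussian features represent every value function once they are as numerous as the states. As their number tends to infinity, TD approaches its tabular version, which is always stable. Neither fact tells us what happens at a given width:

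> *At which numbers of random features does off-policy TD diverge, and how many are always enough?*

We answer both parts of this question for Gaussian features.

### A. Related work

Ghosh and Bellemare [6] construct stable representations from the transition matrix. Xiao et al. [7] analyze overparameterized TD under conditions on the feature matrices, and Che et al. [8] weaken these conditions by adding a target network. Least-squares TD with random features is studied in the on-policy setting in [9], [10]. The closest work is that of Thomas [11], who describes the spectrum of the TD operator as a function of the number of features for a random-graph model of the chain. To our knowledge, neither a sharp criterion for a prescribed chain nor the worst-case amount of overparameterization was known.

Limiting spectra of related quadratic random matrices are obtained in [12]–[14]. Criteria based on the Frobenius norm of a resolvent are familiar for $R$-diagonal operators [15] and deformed i.i.d. matrices [16]. Our convergence proof is a discrete version of the method of characteristics, as used in [17]. Our divergence proof uses Girko's Hermitization and the $2\times2$ resolvent, both surveyed in [18], and the distance method of Tao and Vu [19].

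### B. Our contributions

We define an index $\chi$ and prove that TD is stable when $\chi<1$ (Theorem 1) and unstable when $\chi>1$ (Theorem 2). The chain is deterministic data of the problem, and need not be reversible or normal. Theorem 1 excludes every unstable eigenvalue, which a limiting spectral density cannot do.

We then show that the worst-case number of features per sampled state grows as the square root of the horizon $1/(1-\gamma)$ (Theorem 3). In particular, no fixed overparameterization ratio works for all discounts. Corollary 1 gives the exact divergence window for offline trajectories. The longer proofs are in the Appendix.

## II. Problem Statement and Preliminaries

### A. Problem set up

Let $P$ be a substochastic matrix on $n$ states, $\gamma\in(0,1)$ a discount and $r$ a reward vector. State $s$ has sampling weight $\mu_s\ge0$, and $D=\operatorname{diag}(\mu)$. The scale of $\mu$ is absorbed in the step size. Let $m$ be the number of states with $\mu_s>0$. The *in-degree* of the chain is $\max_t\sum_{s:\mu_s>0}P_{st}$.

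The features are $\Phi=\Psi G/\sqrt d$, where $\Psi\in\mathbb R^{n\times N}$ is fixed and $G\in\mathbb R^{N\times d}$ has independent standard Gaussian entries and columns $g_1,\dots,g_d$. We call $\Psi=I$ the case of *independent features*. The expected TD(0) update is
$$\theta_{k+1}=\theta_k+\alpha\,\Phi^\top D\big(r-(I-\gamma P)\Phi\theta_k\big).\tag{1}$$
Its linear part is $I-\alpha A$, where
$$A=\tfrac1d\,G^\top MG,\qquad M=\Psi^\top D(I-\gamma P)\Psi.\tag{2}$$

We call $A$ *stable* if its nonzero eigenvalues have positive real part and $\operatorname{rank}A^2=\operatorname{rank}A$. In that case (1) converges for all small $\alpha$, provided it has a fixed point. If $A$ has an eigenvalue with negative real part, then (1) diverges for every $\alpha>0$ from almost every start.

We assume throughout that the nonzero eigenvalues of $M$ have positive real part. For independent features this always holds, by Gershgorin's theorem. By rotation invariance we may restrict $M$ to $\operatorname{range}M+\operatorname{range}M^\top$, so in Theorems 1 and 2 we take $N\le2\operatorname{rank}M$.

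We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms, and $|\cdot|$, $|\cdot|_1$ for the Euclidean and $\ell^1$ norms of vectors. Constants $c,C>0$ depend only on the fixed parameters of each statement. "With high probability" means with probability $1-o(1)$ as $d\to\infty$, uniformly under the stated hypotheses.

### B. The stability index

Let $\mathbb H=\{\operatorname{Re}z>0\}$, and put $T(\kappa)=M(\kappa+M)^{-1}$ for $\kappa\in\mathbb H$. For $\lambda\in\mathbb H$, define $\kappa(\lambda)\in\mathbb H$ by
$$\kappa=\lambda+\frac{\kappa}{d}\operatorname{tr}T(\kappa).\tag{3}$$
For positive semidefinite $M$, this is the usual equation for sample covariance matrices [20].

The right side of (3) equals $\lambda+d^{-1}\sum_i(\kappa^{-1}+z_i^{-1})^{-1}$, where the $z_i$ are the nonzero eigenvalues of $M$. Each summand is bounded on $\mathbb H$ and has positive real part. Thus the right side maps $\mathbb H$ into a compact subset of $\mathbb H$, and by the Schwarz–Pick lemma it has a unique fixed point, which is attracting. It follows that $\kappa(\lambda)$ is well defined and holomorphic, with $\operatorname{Re}\kappa(\lambda)\ge\operatorname{Re}\lambda$. The *stability index* is
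$$\chi=\sup_{\lambda\in\mathbb H}\chi(\lambda),\qquad \chi(\lambda)=\frac1d\,\|T(\kappa(\lambda))\|_F^2.\tag{4}$$

### C. Tools from random matrix theory

We use four published results.

- **Hanson–Wright [21].** Let $g$ be standard Gaussian, $B$ a complex matrix and $\xi=g^\top Bg-\operatorname{tr}B$. Then $\mathbb P(|\xi|>t\|B\|_F)\le Ce^{-ct}$. The moment generating functions of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ at $\theta$ are at most $e^{C\theta^2\|B\|_F^2}$ when $|\theta|\,\|B\|_F\le c$.
- **Carbery–Wright [22].** A nonzero real polynomial $f$ of degree at most four in Gaussian variables satisfies $\mathbb P(|f|\le t\|f\|_{L^2})\le Ct^{1/4}$.
- **Negative second moment [19].** For a matrix of full row rank, the sum of the inverse squared singular values equals $\sum_i\operatorname{dist}_i^{-2}$, where $\operatorname{dist}_i$ is the distance from row $i$ to the span of the others.
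- **Hermitization [18, Lemma 4.3].** Suppose that for almost every $\lambda$, the singular value distribution of $\lambda+A$ converges to a deterministic law $\sigma_\lambda$ and integrates $\log$ uniformly, both in probability. Then the eigenvalue distribution of $-A$ converges in probability to a law $\nu$ with $\int\log|\lambda-z|\,d\nu(z)=\int\log s\,d\sigma_\lambda(s)$ almost everywhere.

## III. Theoretical Results

### A. Convergent case

Consider the conditions
$$\chi(\lambda)\le1-\varepsilon,\qquad \|T(\kappa(\lambda))\|\le\sqrt d/(\log d)^{20}.\tag{5}$$
The second says that no single direction contributes appreciably to $\chi(\lambda)$. Put $S=GG^\top/d$. Appendix A proves the following estimate by adding the features one at a time.

**Lemma 1.** *Suppose (5) holds at $\lambda\in\mathbb H$, and let $\kappa=\kappa(\lambda)$. For large $d$, with probability at least $1-e^{-c(\log d)^2}$,*
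$$\|(\lambda+A)^{-1}\|\le 2d/|\kappa|,\qquad \|(\lambda+MS)^{-1}M\|\le C\sqrt d\,|\kappa/\lambda|.\tag{6}$$

Now let (5) hold on all of $\mathbb H$. Suppose that $\operatorname{rank}M\le d^K$ with $K\ge1$, and that the nonzero singular values of $M$ differ by a factor of at most $e^d$. Rescale so that $\|M\|=1$. Then $\|A\|\le d^K$ with high probability, and (3) gives
$$|\lambda/\kappa|\le1+\sqrt{N/d}\le d^K.$$

By (6), the open disc of radius $|\lambda|/(2d^{K+1})$ about $\lambda$ contains no eigenvalue of $-A$. Put $\lambda_1=e^{-4d}$. Polynomially many such discs cover
$$\{\operatorname{Re}\lambda\ge0,\ \lambda_1\le|\lambda|\le d^K\}.$$
After a union bound, only eigenvalues of modulus less than $\lambda_1$ remain to be considered. We apply Lemma 1 at $\lambda_1$ and distinguish two cases.

If $|\kappa(\lambda_1)|\ge\sqrt{\lambda_1}$, the first bound in (6) is less than $1/(2\lambda_1)$. So $A$ has no such eigenvalue.

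Otherwise, take a thin singular value decomposition $M=U\Sigma V^\top$ and put $A'=V^\top SU\Sigma$. Since
$$(\lambda_1+MS)^{-1}M=U\Sigma(\lambda_1+A')^{-1}V^\top,$$
the second bound gives $\|(\lambda_1+A')^{-1}\|\le C\sqrt d\,e^{3d}<1/(2\lambda_1)$. So $A'$ has no eigenvalue of modulus at most $\lambda_1$. The matrices $A$ and $A'$ are the products of $G^\top U\Sigma$ and $V^\top G/d$ in the two orders. They have the same nonzero eigenvalues, and the invertibility of $A'$ gives $\operatorname{rank}A^2=\operatorname{rank}A=\operatorname{rank}M$. This proves the following theorem.

**Theorem 1 (Convergence).** *Fix $\varepsilon,K>0$. Suppose that (5) holds for every $\lambda\in\mathbb H$, that $\operatorname{rank}M\le d^K$, and that the nonzero singular values of $M$ differ by a factor of at most $e^d$. Then with high probability $A$ is stable, and either $A$ is invertible or $\operatorname{range}A=G^\top\operatorname{range}M$.*

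For independent features, $\operatorname{range}M=\operatorname{range}D$. Hence (1) has a fixed point for every reward, and TD converges.

### B. Divergent case

The threshold one in Theorem 1 is sharp.

**Theorem 2 (Divergence).** *Fix $\varepsilon\in(0,1)$ and $K>0$. Suppose that $\operatorname{rank}M\le Kd$ and $\|M\|\le K$. Suppose also that some $\lambda_0$ with $\operatorname{Re}\lambda_0\ge\varepsilon$ satisfies*
$$\chi(\lambda_0)\ge1+\varepsilon,\qquad \|T(\kappa(\lambda_0))\|_{2+\varepsilon}^{2+\varepsilon}\le Kd.\tag{7}$$
*Then with high probability at least $cd$ eigenvalues of $A$ have real part below $-\varepsilon/4$.*

The proof is in Appendices B and C. We first show that the fraction of singular values of $\lambda+A$ below $\eta$ is $O(\eta)$. If a half-plane held a vanishing fraction of the eigenvalues, the maximum principle would improve this to $O(\eta^{1+a})$ inside it. A resolvent identity then forces $\chi(\lambda_0)\le1+o(1)$.

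### C. Worst-case number of features

From now on the features are independent. For $\kappa\in\mathbb H$, define the diagonal matrices $p=D(\kappa+D)^{-1}$ and $q=I-p$. Their entries satisfy $|p_s|^2+|q_s|^2\le1$. Since $\kappa+M=(\kappa+D)(I-\gamma pP)$,
$$Q:=\kappa(\kappa+M)^{-1}=\sum_{k\ge0}(\gamma pP)^kq,\qquad T=I-Q=p-\sum_{k\ge1}(\gamma pP)^kq.\tag{8}$$
Only $m$ rows of $T$ are nonzero.

We first check the side conditions. Let the in-degree be at most $\Delta\ge1$. For $k\ge1$ we have $\|(pP)^k\|\le\Delta^{k/2}$ and $\|(pP)^k\|_F^2\le m$, so $\|(pP)^k\|_{2+\varepsilon}^{2+\varepsilon}\le\Delta^{k\varepsilon/2}m$. Choosing $\varepsilon$ with $\gamma\Delta^{\varepsilon/4}<1$ and summing (8) gives
$$\|T(\kappa)\|_{2+\varepsilon}^{2+\varepsilon}\le C(\gamma,\Delta,\varepsilon)\,m\qquad(\kappa\in\mathbb H).\tag{9}$$
When $m=O(d)$, this implies the second conditions in (5) and (7). Also $\|M\|\le(1+\sqrt\Delta)\max_s\mu_s$.

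For any chain, the $m$ sampled rows of $I-\gamma P$ have singular values in $[(1-\gamma)/\sqrt m,\,2\sqrt m]$. The lower bound holds because the inverse of their square diagonal block has row sums at most $1/(1-\gamma)$. This controls the singular value ratio in Theorem 1.

The next lemma bounds the index for every chain.

**Lemma 2.** *There is an absolute constant $C$ such that, for all $P$, $\mu$, $\gamma$ and $\kappa\in\mathbb H$,*
$$\|T(\kappa)\|_F^2\le Cm/\sqrt{1-\gamma}.$$

*Proof.* Let $y$ be row $s$ of $Q$. It suffices to show that $|y|^2\le C/\sqrt{1-\gamma}$. Along any path $s_0=s,s_1,\dots$, a telescoping sum gives $\sum_k|p_{s_0}\cdots p_{s_{k-1}}q_{s_k}|^2\le1$. By (8) and Cauchy–Schwarz,
$$|y|_1\le\mathbb E\sum_k\gamma^k|p_{s_0}\cdots p_{s_{k-1}}q_{s_k}|\le(1-\gamma^2)^{-1/2}.$$
It remains to prove $|y|^2\le C|y|_1$.

Rescale $\kappa$ and $\mu$ together so that $|\kappa|=1$. Write $y_t=a_te^{i\varphi_t}$ with $a_t\ge0$. Put $J_{tu}=\gamma a_t\mu_tP_{tu}$, and let $\delta_{tu}\in[-\pi,\pi]$ be $\varphi_t-\varphi_u$ modulo $2\pi$. The equation $y(\kappa+M)=\kappa e_s^\top$ becomes
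$$(\kappa+\mu_u)a_u-\sum_tJ_{tu}e^{i\delta_{tu}}=h_u,\qquad\sum_u|h_u|=1.\tag{10}$$
Define
$$k_u=(\operatorname{Re}\kappa+\mu_u)a_u-\sum_vJ_{uv}\ \ge\ a_u\operatorname{Re}\kappa,\qquad b_u=\sum_vJ_{uv}-\sum_tJ_{tu}.$$
The real part of (10) is $k_u+b_u+\sum_tJ_{tu}(1-\cos\delta_{tu})=\operatorname{Re}h_u$. Since $\sum_ub_u=0$,
$$\sum_uk_u+\sum_{t,u}J_{tu}(1-\cos\delta_{tu})\le1,\qquad\sum_u|b_u|\le2.\tag{11}$$
If $\operatorname{Re}\kappa\ge1/2$, then $|y|_1\le2$ and we are done. So assume $|\operatorname{Im}\kappa|\ge1/2$.

Let $f$ be a $1$-Lipschitz function of mean zero on the circle, with periodic primitive $F$ normalized by $F(0)=0$. Both are bounded by absolute constants. Taylor's formula gives
$$F(\varphi_t)-F(\varphi_u)=f(\varphi_u)\sin\delta_{tu}+O(1-\cos\delta_{tu}).$$
Multiply by $J_{tu}$ and sum. The left side becomes $\sum_ub_uF(\varphi_u)$, which is $O(1)$ by (11), and so is the total error. The imaginary part of (10) is $\sum_tJ_{tu}\sin\delta_{tu}=a_u\operatorname{Im}\kappa-\operatorname{Im}h_u$. Therefore
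$$\Big|\sum_ua_uf(\varphi_u)\Big|\le C.\tag{12}$$

Take $f$ to be $f_0$ minus its mean, where
$$f_0(\varphi)=\max_u\big(a_u/|y|_1-\operatorname{dist}(\varphi,\varphi_u)\big)_+.$$
We have $f_0(\varphi_u)\ge a_u/|y|_1$, and the mean of $f_0$ is at most $|y|^2/(2\pi|y|_1^2)$. Thus (12) gives $(1-\frac1{2\pi})|y|^2/|y|_1\le C$. ∎

We now construct a chain that attains this order. Put $R=(\kappa+M)^{-1}$. Substituting $T=I-\kappa R$ and using $2\kappa\operatorname{Re}\kappa=\kappa^2+|\kappa|^2$, we obtain
$$\operatorname{Re}(\kappa\operatorname{tr}T)-\operatorname{Re}\kappa\,\|T\|_F^2=|\kappa|^2\mathcal F,\qquad \mathcal F=\operatorname{Re}\operatorname{tr}R-\operatorname{Re}\kappa\,\|R\|_F^2.\tag{13}$$
If $\mathcal F<0$, the interval
$$\frac{\operatorname{Re}(\kappa\operatorname{tr}T)}{\operatorname{Re}\kappa}<d<\|T\|_F^2\tag{14}$$
is nonempty. For $d$ in it, the point $\lambda=\kappa-\kappa\operatorname{tr}T/d$ lies in $\mathbb H$ and has $\chi(\lambda)>1$.

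Let $\gamma$ be close to one and $L=\lceil(1-\gamma)^{-1/2}\rceil$. Take a directed cycle of length $L$, and attach to each cycle state one extra state that moves into it. Give all $2L$ states weight one. The cycle block of $M$ is normal, with eigenvalues $z_j=1-\gamma e^{2\pi ij/L}$ for $-L/2<j\le L/2$. Write $z_1=a-ib$, so that $a\asymp L^{-2}$ and $b\asymp L^{-1}$. Choose $\kappa=3a+ib$.

If the extra state $s$ moves to $t$, the rows of $R$ satisfy $R_s=(e_s^\top+\gamma R_t)/(1+\kappa)$. Hence
$$\mathcal F=\frac{L}{|1+\kappa|^2}+\sum_j\frac{\operatorname{Re}z_j-3a\gamma^2/|1+\kappa|^2}{|\kappa+z_j|^2}.$$
Since $\kappa+z_1=4a$, the term $j=1$ is at most $-cL^2$. For $j\ne1$,
$$|\kappa+z_j|\ge|z_j-z_1|-4a\ge c(1+|j|)/L,\qquad \operatorname{Re}z_j\le C(1+j^2)/L^2,$$
so these terms sum to $O(L)$. Thus $\mathcal F<0$ once $L$ exceeds an absolute constant.

Every eigenvalue contributes positively to $\operatorname{Re}(\kappa\operatorname{tr}T)$. Keeping only $z_1$, the left end of (14) is at least $b^2/(12a^2)\ge cL^2$, which is of order $L$ per state. Now take many disjoint copies of this chain, and let $d/m$ converge to a point strictly inside the rescaled interval (14). Theorem 2 applies, by (9).

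If $\gamma$ is bounded away from one, Corollary 1 below gives divergence at $d=m$. Combining these examples with Lemma 2 and Theorem 1, we have the following theorem.

**Theorem 3 (Square-root law).** *There are absolute constants $c,C>0$ such that the following hold for independent features and each fixed $\gamma\in(0,1)$.*

1. *Suppose the positive sampling weights differ by a factor of at most $e^{d/2}$. If the in-degree is bounded and $d\ge Cm/\sqrt{1-\gamma}$, then TD converges with high probability. If $d/(\log d)^{40}\ge Cm/\sqrt{1-\gamma}$, the same holds for every chain.*
2. *There are deterministic chains of in-degree at most two, with $\mu$ uniform on its support, $m\to\infty$ and $d\ge cm/\sqrt{1-\gamma}$, on which TD diverges with high probability.*

For the last sentence of part 1, both conditions in (5) follow from Lemma 2, because $\|T\|\le\|T\|_F$.

## IV. An Exactly Solvable Example

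Consider a batch of $m$ transitions forming $m/L$ trajectories of fixed length $L$, with all states distinct. Each transition has weight one. The last state of each trajectory is bootstrapped from but never updated, so it has weight zero. Put $\delta=d/m$ and
$$a(y)=\frac1L\sum_{k=1}^{L-1}(L-k)y^k,\qquad b(y)=\frac1L\sum_{k=1}^Ly^k.$$

Let $x=|1+\kappa|^{-2}$ and $w=|\kappa|^2x$, and evaluate $a,b$ at $y=\gamma^2x$. Equations (3) and (8) give
$$\lambda=\kappa-\frac{\kappa}{\delta(1+\kappa)},\qquad\chi(\lambda)=\frac{x+wa+b}{\delta}.$$
Since $\operatorname{Re}\kappa=(1-x-w)/(2x)$, the condition $\operatorname{Re}\lambda>0$ reads
$$w<(1-x)(\delta-x)/(\delta+x).$$
Together with $x<1$ and $\sqrt x+\sqrt w\ge1$, it implies $x<x_*:=\min(1,\delta)^2$. Therefore
$$\chi(\lambda)\le h(x):=\frac1\delta\Big(x+b+a\,\frac{(1-x)(\delta-x)}{\delta+x}\Big).$$
As $\lambda\downarrow0$ along the real axis, $(1+\kappa)^{-1}\to\min(1,\delta)$ and $\chi(\lambda)\to h(x_*)$.

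Using $(1-y)a=y-b$, the inequality $h(x)<1$ is equivalent to
$$\frac{2b}{1+a}<(\delta-x)\Big(\frac{\delta}{x(1+a)}+1-\gamma^2\Big).\tag{15}$$
The function
$$\frac{b}{y(1+a)}=\frac{\sum_{k=0}^{L-1}y^k}{\sum_{k=0}^{L-1}(L-k)y^k}$$
is nondecreasing, because the ratios of the coefficients increase with $k$. So the left side of (15) increases in $x$, while the right side decreases. Hence $h(x_*)<1$ implies $\max_{[0,x_*]}h<1$, and $h(x_*)$ alone decides stability.

For $\delta\ge1$ we have $h(x_*)=(1+b(\gamma^2))/\delta$. For $\delta<1$, put $x=\delta^2$ in (15) and divide by $\delta$. The left side then increases from zero and the right side decreases from infinity to zero, so they cross once. Theorems 1 and 2 give the following corollary.

**Corollary 1.** *Let $\delta_-$ be the unique root in $(0,1)$ of*
$$(1-\delta)^2a(\gamma^2\delta^2)+b(\gamma^2\delta^2)=\delta(1-\delta),$$
*and let $\delta_+=1+\frac1L\sum_{k=1}^L\gamma^{2k}$. Suppose $d/m\to\delta\in(0,\infty)$. With high probability, batch TD diverges if $\delta\in(\delta_-,\delta_+)$ and converges if $\delta\notin[\delta_-,\delta_+]$.*

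For isolated transitions ($L=1$), the window is $1/(1+\gamma^2)<d/m<1+\gamma^2$. This agrees with the critical point of the non-Hermitian Marchenko–Pastur law in [12].

## V. Discussion and Conclusion

For Gaussian features, the stability of off-policy TD is decided by the index (4), and its worst case is governed by the square root of the horizon. In the cycle construction every state is sampled equally often, and for $\gamma$ near one the features represent every value function. Fitted value iteration is therefore exact value iteration and converges. TD diverges because the random features destabilize a slowly damped oscillation.

The results concern the expected update and leave the boundary case $\chi=1$ open. Theorem 2 requires the violation to occur at a point $\lambda_0$ on the scale of $\|M\|$. The sharp criterion also excludes cases where one direction carries a constant share of the index, as can happen in Baird's star. For such chains we have only the sufficient condition of Theorem 3. Non-Gaussian and learned features remain to be studied.

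## Appendix

### A. Proof of Lemma 1

**The recursion.** Put $T_0=T(\kappa)$ and $\ell=\lambda/\kappa=1-\operatorname{tr}T_0/d$. Where defined, the maps $T\mapsto(I+TE)^{-1}T$ compose by adding their parameters $E$. At step $k$, apply the map with $E=-I/d$ and then the map with $E=g_kg_k^\top/(\ell d)$:
$$T'=(I-T_{k-1}/d)^{-1}T_{k-1},\qquad T_k=T'-\frac{T'g_kg_k^\top T'}{\ell d+g_k^\top T'g_k}.$$
If all steps are defined, the total parameter is $S/\ell-I$. Then $\lambda+MS$ is invertible and
$$T_d=\ell(\lambda+MS)^{-1}M.\tag{16}$$

Set $\beta=(\log d)^2$, $\varrho=\beta^{-4}$ and $Y_k=T_k/\sqrt d$. We show that, outside an event of probability $Cde^{-c\beta}$, all $k\le d$ satisfy
$$u_k:=\|Y_k\|_F^2\le2/\varepsilon,\qquad w_k:=\|Y_k\|_4^4\le\varrho^4,\qquad |y_k|\le\beta^2,\tag{17}$$
where $y_k=\operatorname{tr}(Y_k-Y_0)$. Initially $u_0\le1-\varepsilon$, $w_0\le\beta^{-20}=o(\varrho^4)$ and $y_0=0$. Stop the recursion when (17) first fails.

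**One step.** Drop the index, and put $J=(I-Y/\sqrt d)^{-1}$, $Y'=JY$ and $b=\ell+g^\top Y'g/\sqrt d$. Write $\xi(B)=g^\top Bg-\operatorname{tr}B$. By Hanson–Wright we may assume that $|\xi(B)|\le\beta\|B\|_F$ at every step, for
$$B\in\{Y',\ Y^*Y,\ YY^*,\ (Y^2)^*Y^2,\ Y^2(Y^2)^*,\ (YY^*)^2Y\}.$$
It follows that
$$|b-1|\le C(\beta+|y|)/\sqrt d,\qquad |Yg|^2,\ |g^\top Y|^2=u+O(\beta\varrho^2),\qquad |Y^2g|,\ |g^\top Y^2|\le\beta\varrho^2.$$
In particular the step is defined. The increment of $Y$ is $\Gamma=Z+E_1+E_2$, where
$$Z=-\frac{Y(gg^\top-I)Y}{\sqrt d},\qquad E_1=\frac{(1-b^{-1})Ygg^\top Y}{\sqrt d},\qquad E_2=\frac{JY^3}d+\frac{Ygg^\top Y-Y'gg^\top Y'}{b\sqrt d}.$$
Using $Y'-Y=JY^2/\sqrt d$ and $\|Y^2\|_F\le\varrho^2$, we obtain
$$\|Z\|_F^2=\frac{u^2+o(1)}d,\qquad\|E_1\|_1\le\frac{C(\beta+|y|)}d,\qquad\|E_2\|_1\le\frac{C\beta\varrho^2}d.$$
Since $\|Y\|\le\varrho$, the increments of $y$ and $u$ are
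$$y_+-y=-\frac{\xi(Y^2)}{\sqrt d}+O\Big(\frac{\beta+|y|}d\Big),\qquad u_+-u=-\frac{2\operatorname{Re}\xi(YY^*Y)}{\sqrt d}+\frac{u^2+o(1)}d.\tag{18}$$

Expanding the fourth power gives
$$w_+-w\le4\operatorname{Re}\operatorname{tr}(Y^*YY^*\Gamma)+C\big(\|Y^*\Gamma\|_F^2+\|\Gamma Y^*\|_F^2+\|\Gamma\|_F^3\big).$$
In the first term, $E_1$ contributes $O(\beta^3\varrho^5/d)$, because $|g^\top(YY^*)^2Yg|\le2\beta\varrho^5$. The matrix $E_2$ contributes $O(\beta\varrho^5/d)$. Both are $o(\varrho^4/d)$. The two quadratic terms are at most $C(|Y^*Yg|^2+|g^\top YY^*|^2)/d+o(\varrho^4/d)$, and the cubic term is $O(d^{-3/2})$. Hence
$$w_+-w\le-\frac{4\operatorname{Re}\xi((YY^*)^2Y)}{\sqrt d}+\frac Cd\Big(2w+\xi\big((Y^*Y)^2+(YY^*)^2\big)\Big)+o\Big(\frac{\varrho^4}d\Big).\tag{19}$$

**Summation.** Suppose the matrices $B_k$ are predictable and $\|B_k\|_F\le h$. The moment generating function bound and the maximal inequality give
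$$\max_{j\le d}\Big|\sum_{k\le j}\xi(B_k)\Big|\le\beta h\sqrt d$$
outside probability $Ce^{-c\beta}$. Apply this to the four stopped sums in (18) and (19), with $h=\varrho^2,\varrho^3,\varrho^5,2\varrho^4$. Up to and including the stopping time,
$$|y_k|\le C\beta+\frac Cd\sum_{i<k}|y_i|,\qquad w_k\le o(\varrho^4)+\frac Cd\sum_{i<k}w_i,\qquad u_k\le1-\varepsilon+o(1)+\frac1d\sum_{i<k}u_i^2.$$
Gronwall's inequality gives $|y_k|\le C\beta$ and $w_k=o(\varrho^4)$. Comparison with the solution $u(0)/(1-tu(0))$ of $u'=u^2$ gives $u_k\le1/\varepsilon+o(1)$. Thus (17) never fails. With (16), this proves the second bound in (6).

**Resolvent entries.** Put $T''=(I-2T_{d-2}/d)^{-1}T_{d-2}$ and $S''=d^{-1}\sum_{k\le d-2}g_kg_k^\top$. As in (16), $T''=\ell(\lambda+MS'')^{-1}M$. By the Schur complement formula, the last $2\times2$ corner of $(\lambda+A)^{-1}$ is the inverse of
$$\kappa\Big(\ell I_2+\tfrac1d\,[g_{d-1},g_d]^\top T''[g_{d-1},g_d]\Big).$$
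By (17) and Hanson–Wright, this equals $\kappa(I_2+o(1))$ outside probability $Ce^{-c\beta}$. The columns of $G$ are exchangeable, so a union bound over pairs shows that every entry of $(\lambda+A)^{-1}$ has modulus at most $2/|\kappa|$. This proves the first bound. ∎

### B. Two lemmas on the Hermitization

Write $X=\lambda+A$, and let $s_1\le\dots\le s_d$ be its singular values.

**Lemma 3.** *Suppose $N\le Kd$, $\|M\|\le K$, $\|M\|_F^2\ge d/K$ and $|\lambda|\ge1/K$. With high probability, $s_1\ge d^{-C}$ and $s_j\ge cj/d$ for all $j\ge\sqrt d$.*

*Proof.* **Smallest singular value.** Every principal $2\times2$ corner of $X^{-1}$ is the inverse of a matrix $Z=\lambda I_2+[g,g']^\top B[g,g']$. Here $g,g'$ are the two corresponding columns of $G$, and $B$ depends only on the other columns. Let $h=\max(|\lambda|,\max_{s,t}|B_{st}|)$. The coefficients of the quartic polynomial $\det Z$ in $(g,g')$ include
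$$\lambda^2,\qquad\lambda B_{ss},\qquad\lambda(B_{st}+B_{ts}),\qquad B_{ss}B_{tt}-B_{st}B_{ts}\qquad(s\ne t).$$
One of them has modulus at least $|\lambda|h/4$. This is immediate unless $h=|B_{st}|$ with $s\ne t$ and $|B_{ss}|,|B_{tt}|,|B_{st}+B_{ts}|<h/4$. In that case the last coefficient has modulus at least $11h^2/16$.

Expanding in Hermite polynomials now gives $\|\det Z\|_{L^2}\ge cN^{-2}h$. Apply Carbery–Wright to the real or the imaginary part. Outside probability $d^{-3}$, we have $|\det Z|\ge d^{-C}h$ and $\|Z\|\le d^Ch$. A union bound over pairs gives $\|X^{-1}\|\le d^{C'}$.

**Intermediate singular values.** With high probability $\|G\|\le C\sqrt d$. For a small constant $c_0$, we also have $|MGw|\ge c\sqrt d\,|w|$ for all $w$ supported on the last $c_0d$ coordinates. Indeed, Hanson–Wright gives this for a fixed $w$ outside probability $e^{-cd}$, and a net has size $C^{c_0d}$.

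Fix $\sqrt d/3\le k\le c_0d$ and let $I_k=\{1,\dots,d-k\}$. For $i\in I_k$, the space
$$V_i=\{w\in\mathbb C^d:\ w_i=0,\ (Xw)_l=0\text{ for }l\in I_k\setminus\{i\}\}$$
has dimension at least $k$. Neither $V_i$ nor $MGV_i$ depends on $g_i$.

Let $w\in V_i$. The equations $\lambda w_l=-g_l^\top MGw/d$ give $|w_{I_k}|\le C|MGw|/\sqrt d$. The remaining coordinates satisfy
$$c\sqrt d\,|w_{I_k^c}|\le|MGw|+C\sqrt d\,|w_{I_k}|.$$
Hence $|MGw|\ge c\sqrt d\,|w|$.

Since $(Xw)_i=g_i^\top MGw/d$, the distance from row $i$ to the span of the other rows in $I_k$ is at least $c|\Pi g_i|/\sqrt d$, where $\Pi$ projects onto the conjugate of $MGV_i$. By Hanson–Wright, with high probability all these squared distances are at least $ck/d$, for all $i$ and $k$.

By the negative second moment identity, the inverse squared singular values of these $d-k$ rows sum to at most $Cd^2/k$. Their $k$th smallest singular value is therefore at least $ck/d$. Interlacing gives $s_{2k}\ge ck/d$, and monotonicity covers the other indices. ∎

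Next fix $\lambda$ and $\eta>0$. Define
$$\Lambda=\begin{pmatrix}i\eta&\lambda\\ \bar\lambda&i\eta\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}0&M\\ M^\top&0\end{pmatrix},\qquad\mathcal R=\begin{pmatrix}i\eta&X\\ X^*&i\eta\end{pmatrix}^{-1}.$$
Let $\operatorname{Tr}$ take the trace of each block, giving a $2\times2$ matrix. We identify a $2\times2$ matrix with its tensor product with the identity. Then
$$\mathcal G:=\tfrac1d\,\mathbb E\operatorname{Tr}\mathcal R=\begin{pmatrix}-iv&\bar\zeta\\ \zeta&-iv\end{pmatrix},$$
where
$$v=\tfrac\eta d\,\mathbb E\operatorname{tr}(XX^*+\eta^2)^{-1},\qquad\zeta=\tfrac1d\,\mathbb E\operatorname{tr}X^*(XX^*+\eta^2)^{-1}.$$
The matrix $\mathcal K=\mathcal G^{-1}$ has imaginary part $\omega I$, with $\omega=v/(v^2+|\zeta|^2)$. Put $\mathcal T=\mathcal M(\mathcal K+\mathcal M)^{-1}$.

**Lemma 4.** *If $N\le Kd$ and $\|M\|\le K$, then*
$$I-\Lambda\mathcal G=\tfrac1d\operatorname{Tr}\mathcal T+o(1),\tag{20}$$
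*and $\|\mathcal T\|_F^2\le2d$ for large $d$.*

*Proof.* At fixed $\lambda,\eta$, the numbers $v$ and $\omega$ are bounded above and below, so $\mathcal K$ and $\mathcal T$ are bounded. Put $\mathbf G=I_2\otimes G$. For a bounded deterministic matrix $\mathcal B$, define
$$\mathcal S(\mathcal B)=d^{-2}\,\mathbb E\operatorname{Tr}(\mathbf G^\top\mathcal B\mathbf G\mathcal R).$$
The definition of $\mathcal R$ gives $\mathcal S(\mathcal M)=I-\Lambda\mathcal G$.

Let $\mathbf H$ be an independent copy of $\mathbf G$. Gaussian integration by parts in the second factor $\mathbf G$ gives
$$\mathbb E\,\mathbf G^\top\mathcal B\mathbf G\mathcal R=\mathbb E\,\mathbf H^\top\mathcal B\mathbf H\mathcal R-\tfrac1d\,\mathbb E\,\mathbf G^\top\mathcal B\mathbf H\mathcal R\big(\mathbf H^\top\mathcal M\mathbf G+\mathbf G^\top\mathcal M\mathbf H\big)\mathcal R.$$
Averaging over $\mathbf H$ replaces $\mathbf H^\top\mathcal B\mathbf H$ by $\operatorname{Tr}\mathcal B$, and $\mathbf H\mathcal R\mathbf H^\top$ by $\operatorname{Tr}\mathcal R$. It replaces $\mathbf H\mathcal R\mathbf G^\top\mathcal M\mathbf H$ by the blockwise transpose of $\mathcal R\mathbf G^\top\mathcal M$, so the last term contributes $O(1/d)$ to $\mathcal S$. The Gaussian Poincaré inequality gives $d^{-1}\operatorname{Tr}\mathcal R-\mathcal G\to0$ in $L^2$. Therefore
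$$\mathcal S\big(\mathcal B(I+\mathcal G\mathcal M)\big)=\tfrac1d(\operatorname{Tr}\mathcal B)\,\mathcal G+o(1).$$
Taking $\mathcal B=\mathcal T\mathcal K$ proves (20).

Multiply (20) on the right by $\mathcal K$. The matrix $\mathcal T\mathcal K=\mathcal M-\mathcal M(\mathcal K+\mathcal M)^{-1}\mathcal M$ has imaginary part $\omega\mathcal T\mathcal T^*$. Taking traces of imaginary parts gives
$$2(\omega-\eta)=\omega\|\mathcal T\|_F^2/d+o(1),$$
which proves the second claim. ∎

### C. Proof of Theorem 2

**Step 1: a limiting spectrum.** Take any sequence satisfying the hypotheses with $d\to\infty$. Put $\kappa_0=\kappa(\lambda_0)$ and $T_0=T(\kappa_0)$.

By (7) and Hölder's inequality, $\|T_0\|_F^2\le Cd$ and $\|T_0\|_1\ge cd$. The condition $\chi(\lambda_0)>1$ forces $|\kappa_0|\le C$, and then (3) gives $|\lambda_0|\le C$. Since $T_0=M(I-T_0)/\kappa_0$ and $|\kappa_0|\ge\varepsilon$, we also have $\|M\|_F^2\ge cd$. Thus Lemma 3 applies at every $\lambda\ne0$.

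Pass to a subsequence on which $\lambda_0\to\lambda_*$ and all expected normalized traces of words in $A,A^\top$ converge. These traces concentrate by the Poincaré inequality, and $\|A\|\le C$ with high probability. So the singular value distribution of $\lambda+A$ converges in probability to a deterministic law $\sigma_\lambda$. Define
$$U(\lambda,\eta)=\tfrac12\int\log(s^2+\eta^2)\,d\sigma_\lambda(s),\qquad U(\lambda)=U(\lambda,0).$$

Lemma 3 makes the logarithm uniformly integrable and gives $\sigma_\lambda([0,s])\le Cs$ for $|\lambda|\ge\varepsilon/4$. On this set,
$$0\le U(\lambda,\eta)-U(\lambda)\le C\eta,\tag{21}$$
so $U$ is continuous there. By Hermitization, the eigenvalue distribution of $-A$ converges to a law $\nu$ with potential $U$.

We claim that $\nu(\operatorname{Re}\lambda>\varepsilon/4)>0$. Suppose not. Then $U$ is harmonic on that half-plane.

**Step 2: fewer small singular values.** Choose $R>1$ so that $\sigma_\lambda$ is supported in $[1,\infty)$ whenever $|\lambda|\ge R$. For $t\ge0$, put $f(\lambda)=e^{-t(2R-\lambda)}$.

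By Cauchy–Binet, $\det(X^*X+|f|^2)$ is a sum of squared moduli of holomorphic functions of $\lambda$, so its logarithm is subharmonic. Passing to the limit, the function
$$V(\lambda)=U(\lambda,|f(\lambda)|)-U(\lambda)$$
is continuous and subharmonic on the rectangle $\varepsilon/2\le\operatorname{Re}\lambda\le R$, $|\operatorname{Im}\lambda|\le R$.

On the left side of the rectangle, (21) gives $V\le Ce^{-t(2R-\varepsilon/2)}$. On the other three sides, $V\le|f|^2\le e^{-2tR}$. By the maximum principle, the first bound holds throughout.

Given $\lambda$ and $\eta\in(0,1]$, choose $t$ with $|f(\lambda)|=\eta$. With $a=\varepsilon/(8R)$, we obtain
$$\sigma_\lambda([0,\eta])\le C\big(U(\lambda,\eta)-U(\lambda)\big)\le C\eta^{1+a}\qquad(\operatorname{Re}\lambda\ge3\varepsilon/4).\tag{22}$$
Outside the rectangle, this is immediate from the choice of $R$.

**Step 3: the resolvent.** Let $v(\lambda,\eta)$ and $\zeta(\lambda,\eta)=2\partial_\lambda U(\lambda,\eta)$ denote the limits of $v$ and $\zeta$ as $d\to\infty$. For $0<\eta'<\eta$, (22) gives
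$$v(\lambda,\eta)=\int\frac{\eta\,d\sigma_\lambda}{s^2+\eta^2}\le C\eta^a,\qquad|\zeta(\lambda,\eta)-\zeta(\lambda,\eta')|\le\int\frac{\eta^2\,d\sigma_\lambda}{s(s^2+\eta^2)}\le C\eta^a.$$
Thus $\zeta(\cdot,\eta)$ converges uniformly on $\operatorname{Re}\lambda>3\varepsilon/4$ as $\eta\downarrow0$. Its limit is $\zeta_0=2\partial_\lambda U$, which is holomorphic.

For large real $\lambda$, the right side of (20) is uniformly Lipschitz in $\mathcal G$, because $\mathcal G$ is small. Letting $d\to\infty$ and then $\eta\downarrow0$ in its first entry gives
$$1-\lambda\zeta_0=\tfrac1d\operatorname{tr}\zeta_0M(I+\zeta_0M)^{-1}+o(1).$$
By (3), $1/\kappa(\lambda)$ satisfies the same equation exactly. Once $\lambda$ exceeds the Lipschitz constant, it follows that $1/\kappa(\lambda)\to\zeta_0(\lambda)$.

Since $|1/\kappa(\lambda)|\le1/\operatorname{Re}\lambda$, Vitali's theorem extends this convergence locally uniformly to $\operatorname{Re}\lambda>3\varepsilon/4$. In particular, $1/\kappa_0\to\zeta_0(\lambda_*)\ne0$.

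**Step 4: contradiction.** Form $\mathcal K$ and $\mathcal T$ at $(\lambda_*,\eta)$, and put
$$\mathcal K_0=\begin{pmatrix}0&\kappa_0\\ \bar\kappa_0&0\end{pmatrix},\qquad\mathcal T_0=\mathcal M(\mathcal K_0+\mathcal M)^{-1}=\operatorname{diag}(T_0,T_0^*).$$
By Step 3, $\|\mathcal K-\mathcal K_0\|\to0$ as $d\to\infty$ and then $\eta\downarrow0$. The resolvent identity gives
$$\mathcal T-\mathcal T_0=\mathcal T(\mathcal K_0-\mathcal K)\mathcal K_0^{-1}(I-\mathcal T_0).$$
By Lemma 4 and Cauchy–Schwarz, $\|\mathcal T-\mathcal T_0\|_1\le Cd\,\|\mathcal K-\mathcal K_0\|$.

Obtain $\mathcal T_1$ from $\mathcal T_0$ by setting its singular values above a constant $B$ to zero. By (7), we can choose $B$ so that $\|\mathcal T_1\|_F^2\ge(2+\varepsilon)d$. However,
$$\|\mathcal T_1\|_F^2=\operatorname{tr}\mathcal T_1^*\mathcal T_0\le\sqrt{2d}\,\|\mathcal T_1\|_F+CBd\,\|\mathcal K-\mathcal K_0\|.$$
This is impossible for small $\eta$ and large $d$, which proves the claim.

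Finally, consider the average of $\min\{1,(\operatorname{Re}z-\varepsilon/4)_+\}$ over the eigenvalues $z$ of $-A$. We have shown that every admissible sequence has a subsequence on which this average converges in probability to a positive constant. Its mean is therefore uniformly bounded below for large $d$, and its variance tends uniformly to zero. Chebyshev's inequality completes the proof. ∎
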